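# Near-Optimal Randomized Online Algorithms for Peak-Injection Minimization with Lossy Energy Storage

Claude

*Autonomous unpublished manuscript*

***Abstract*—A renewable plant uses a lossy battery to lower its peak injection while generation is revealed online. Mo, Su, and Chen characterized the best competitive ratio (CR) of deterministic algorithms for this problem and left randomization open. For arbitrary generation intervals, efficiencies, and rate limits, we give an algorithm whose CR is within any $\epsilon>0$ of the best among all randomized algorithms against an oblivious adversary. Its running time is polynomial in the horizon, with a very large degree, when $\epsilon$ and the spread $\theta$ (largest generation over smallest offline peak) are fixed. We then consider time-invariant intervals with a non-binding charge limit, in the limit of a large capacity and a still longer horizon. There, one random threshold is optimal, and its CR $\rho$ solves $(1-1/\rho)\exp(1/\rho)=1-1/\theta$. This CR is strictly below the deterministic optimum for every lossy battery that can discharge. If the discharge limit is also non-binding, the randomized and deterministic optima in this limit grow as $\sqrt{\theta/2}$ and $\sqrt{\theta/(1+\sqrt\eta)}$, where $\eta$ is the round-trip efficiency.**

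***Index Terms*—Energy storage, peak minimization, randomized online algorithms, competitive analysis.**

## Nomenclature

| Symbol | Meaning |
|---|---|
| $T$, $[T]$ | horizon, and the set $\{1,\dots,T\}$ |
| $\boldsymbol e$, $\underline{\boldsymbol e}$, $\overline{\boldsymbol e}$ | generation profile and its bounds |
| $U$ | largest possible generation in a slot |
| $\eta$, $\kappa$ | round-trip efficiency $\eta_c\eta_d$, and $1/\eta$ |
| $C$ | normalized capacity $c/\eta_c$ |
| $\bar\delta_c$, $\bar\delta_d$ | limits on charge and discharge per slot |
| $v(\boldsymbol e)$ | offline benchmark, with dead zone $\alpha\ge0$ |
| $a$, $b$, $\theta$ | $v(\underline{\boldsymbol e})$, $v(\overline{\boldsymbol e})$, and the spread $U/a$ |
| $\pi^*$, $\pi_R$ | optimal deterministic and randomized CRs |
| $[x]^+$ | $\max\{x,0\}$ |

## I. Introduction

A battery lets a wind or solar plant hold back part of a surge and release it later. The operator must choose how much to hold back without knowing whether a larger surge will follow. Mo, Su, and Chen [1] formalized this task as online peak-injection minimization (PIM). Their main theorem shows that the algorithm pCR-PIM attains the best deterministic CR, denoted by $\pi^*$. When the discharge limit is large, they compute $\pi^*$ from nonconvex max-min programs. Otherwise, they obtain bounds on it.

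Their conclusion asks what randomization can add. In convex storage problems it adds nothing, since a random action can be replaced by its mean. PIM is not convex. A lossy battery may not charge and discharge in the same slot, while the mean of two feasible actions may do both.

We show that randomization can achieve a CR below $\pi^*$, and we approach the randomized optimum on every instance. Our contributions are as follows.

▷ In Section IV, we construct an algorithm with CR at most $\pi_R+\epsilon$, where $\pi_R$ is the randomized optimum of the given instance. No condition on the intervals, efficiencies, or rate limits is needed beyond a finite spread $\theta$. For fixed $\epsilon$ and $\theta$, the running time is polynomial in $T$. The main step shows that one draw from a set of deterministic rules suffices, and that the size of this set does not depend on $T$.

▷ In Section V, we give a random-threshold algorithm with constant work per slot and an explicit guarantee on every instance. For time-invariant intervals and a non-binding charge limit, we prove a lower bound for all randomized algorithms. The two bounds meet as $C\to\infty$ and $T/C\to\infty$.

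▷ In Section VI, we show that in this limit the threshold algorithm strictly beats every deterministic algorithm whenever the battery is lossy and can discharge. With a non-binding discharge limit, the gain tends to the factor $\sqrt{2/(1+\sqrt\eta)}$ as the spread grows. With time-varying intervals it can approach $2/(1+\sqrt\eta)$, and it never exceeds $1/\eta$.

The proofs are collected in the Appendix.

## II. Related Work

### A. Online Peak Minimization with Storage

The closest work is [1]. We use its model, its reference profiles, and its rule for turning a target injection into an action. Bar-Noy et al. [2] studied lossy peak shaving when the largest demand is known. For a discharge-only model, Mo et al. [3] computed the optimal CR in polynomial time and proved that randomization does not help. Convexity also makes randomization useless in peak-aware one-way trading [4]. We know of no earlier randomized result for PIM.

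### B. Online Search and Inventory Management

Random thresholds, and derandomization by averaging, are classical in one-way trading [5]. The constant $\rho_\infty(\theta)$ below is not new either. It is the limiting ratio of $k$-min search [6], and it also governs online procurement with an inventory [7]. Those problems have prices and additive costs. Our contribution is to show that this constant is the randomized optimum of PIM in the limit above, and that losses put it out of reach of deterministic algorithms.

### C. Approximating Optimal Competitive Ratios

Günther et al. [8] introduced schemes that approximate an optimal CR, and Mömke [9] gave one for the randomized $k$-server problem on a fixed finite metric. We follow their general approach of reducing to a finite problem. Algorithms that use boundedly many random bits go back to [10]. Cosson and Massoulié [11] view them as teams of deterministic agents and construct them for metrical task systems, losing a factor of two. We adopt the team viewpoint, with a different construction that respects the hard capacity constraint and loses only $\epsilon$.

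## III. System Modeling and Problem Formulation

### A. System Modeling

The generation $e_t$ of slot $t\in[T]$ lies in a known interval $[\underline e_t,\overline e_t]\subset[0,\infty)$. Let $\mathcal E$ be the product of these intervals, and let $U=\max_t\overline e_t$.

The battery has capacity $c$ and efficiencies $\eta_c,\eta_d\in(0,1]$, and it starts empty. We divide the state of charge (SoC) by $\eta_c$ and write $C=c/\eta_c$, $\eta=\eta_c\eta_d$, and $\kappa=1/\eta$. A schedule $(\delta^c_t,\delta^d_t)_{t\in[T]}$ is *feasible* if, with $s_0=0$,

$$0\le\delta_t^c\le\min\{e_t,\bar\delta_c\},\quad 0\le\delta_t^d\le\bar\delta_d,\quad \delta_t^c\delta_t^d=0,\quad s_t=s_{t-1}+\delta_t^c-\kappa\delta_t^d\in[0,C].$$

Its injection in slot $t$ is $f_t=e_t-\delta_t^c+\delta_t^d$.

### B. Problem Formulation

PIM asks for a feasible schedule that minimizes $\max_t f_t$. Following [1, Footnote 3], we fix a dead zone $\alpha\ge0$ and let $v(\boldsymbol e)$ be the larger of $\alpha$ and the optimal offline peak. The choice $\alpha=0$ gives the plain offline optimum. Put

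$$a=v(\underline{\boldsymbol e}),\qquad b=v(\overline{\boldsymbol e}),\qquad\theta=U/a.$$

We assume throughout that $0<a<U$. The first inequality makes all ratios finite. If the second fails, an idle battery already has ratio at most one.

A deterministic online algorithm chooses its action in slot $t$ from $e_1,\dots,e_t$ and is feasible on all of $\mathcal E$. A randomized algorithm is a distribution over deterministic ones, so it meets every constraint surely. Its CR is

$$\sup_{\boldsymbol e\in\mathcal E}\ \frac{\mathbb E[\max_t f_t]}{v(\boldsymbol e)}.$$

Thus the adversary is oblivious: the generation does not depend on the random draw. We write $\pi^*$ and $\pi_R$ for the infimum of the CR over deterministic and randomized algorithms, respectively. Clearly $\pi_R\le\pi^*$.

### C. Levels and the Optimal Offline Solution

A *level* $p_t\ge0$ is a target injection. As in [1], *playing* $p_t$ means choosing

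$$\delta_t^c=[e_t-p_t]^+,\qquad \delta_t^d=\min\{[p_t-e_t]^+,\ \bar\delta_d,\ s_{t-1}/\kappa\}.$$

Let $g(x)=x$ for $x\ge0$ and $g(x)=-\kappa\min\{-x,\bar\delta_d\}$ for $x<0$. To a level sequence $\boldsymbol p$ we attach the recursion

$$s_0=0,\qquad s_t=[s_{t-1}+g(e_t-p_t)]^+.\tag{1}$$

We call $\boldsymbol p$, or a prefix of it, *safe* for $\boldsymbol e$ if $e_t-p_t\le\bar\delta_c$ and $s_t\le C$ in each of its slots.

**Lemma 1.**

*(i) Playing a safe sequence is feasible, has SoC (1), and gives $f_t\le p_t$.*

*(ii) The injections of a feasible schedule form a safe sequence.*

*(iii) If $\boldsymbol p$ is safe for $\boldsymbol e$ and $\boldsymbol e'-\boldsymbol p'\le\boldsymbol e-\boldsymbol p$, then $\boldsymbol p'$ is safe for $\boldsymbol e'$.*

*(iv) A safe prefix stays safe when extended by levels $p_t\ge e_t$.*

Consequently, $v(\boldsymbol e)$ is the least $x\ge\alpha$ such that the constant level $x$ is safe for $\boldsymbol e$. In particular, $v$ is monotone, and $a\le v(\boldsymbol e)\le b\le U$ on $\mathcal E$.

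## IV. An Online Algorithm within $\epsilon$ of the Optimal Randomized CR

### A. Controllers and Teams

Fix an integer $K\ge1$, and let $\Delta=U/K$ and $G=\{0,\Delta,\dots,U\}$. Rounding each entry of $\boldsymbol e\in\mathcal E$ up to $G$ gives a *rounded profile* $\hat{\boldsymbol e}$. Let $\hat v(\hat{\boldsymbol e})$ be the least $x\in G$ with $x\ge\alpha$ such that the constant level $x$ is safe for $\hat{\boldsymbol e}$.

**Definition 1.** *A controller is a deterministic online rule that maps every rounded profile to a nondecreasing level sequence in $G$ that is safe for it. A team of size $m$ is a list of $m$ controllers.*

Rounding alone does not give an efficient method, because a randomized algorithm may hold a different distribution of states after each of exponentially many histories. Sampling controllers and applying a union bound over the profiles gives a team whose size grows linearly in $T$, and its joint state space is again exponential. The next lemma removes the dependence on $T$.

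**Lemma 2.** *For every distribution over controllers, there is a team of size $(K^3+K)^K$ whose average final level exceeds the expected final level of the distribution by at most $\Delta$, on every rounded profile.*

The proof rests on two facts. A controller raises its level at most $K$ times, and raising a level early never endangers safety. A small group of team members can therefore move ahead and stand in for many controllers that make the same move later.

### B. Online Algorithm Design

The best team of size $m$ solves a finite game. A *position* after slot $t$ records

- the level and SoC of each of the $m$ controllers, and
- for each $x\in G$, the SoC of the constant level $x$, or a mark that this level has become unsafe.

Initially, all controller levels and all SoCs are zero. In each slot the adversary chooses a possible value of $\hat e_t$. The team then chooses $m$ levels in $G$ that keep every sequence safe and nondecreasing. The level $U$ is always available.

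A final position $S$ determines $\hat v(\hat{\boldsymbol e})$. Let $W_T(S)$ be the average final level divided by $\hat v(\hat{\boldsymbol e})$, and set

$$W_{t-1}(S)=\max_{\hat e_t}\ \min_{\text{team moves}}W_t(\text{next position}).\tag{2}$$

Let $V_m$ be the value of $W_0$ at the initial position.

> **Algorithm 1: Team-PIM$(K,m)$**
>
> 1. Before slot 1, solve (2) and draw $i\in[m]$ uniformly.
> 2. In slot $t$, round $e_t$ up and apply a minimizing team move to the simulated position.
> 3. Play the level of controller $i$ on the real battery.

**Theorem 1.** *Consider any instance of PIM with spread $\theta$. Let $\epsilon>0$, and let $K\ge5\theta^2/\epsilon$ be an integer.*

*(i) For $m=(K^3+K)^K$, Team-PIM$(K,m)$ has CR at most $\pi_R+\epsilon$, and $|V_m-\pi_R|\le\epsilon$.*

*(ii) The deterministic algorithm Team-PIM$(K,1)$ has CR at most $\pi^*+\epsilon$, and $|V_1-\pi^*|\le\epsilon$.*

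*Team-PIM$(K,m)$ uses $(KT+1)^{O(m+K)}$ arithmetic operations. With $K=\lceil5\theta^2/\epsilon\rceil$, this is polynomial in $T$ for fixed $\epsilon$ and $\theta$.*

Part (i) extends the optimality guarantee of [1, Theorem 1] from deterministic to all randomized algorithms, at an additive cost of $\epsilon$. Part (ii) approximates $\pi^*$ for every discharge limit, including those for which [1, Theorems 2 and 3] give only bounds. The degree of the polynomial is far too large for practical use, so we next give a simple algorithm.

## V. A Random-Threshold Algorithm with an Explicit CR

### A. An Upper Bound

For $0<a\le z<U$, define

$$D_a(z)=z-(U-z)\ln\frac{U-a}{U-z},$$

and extend it continuously by $D_a(U)=U$. Let

$$\rho(a,b)=\max_{a\le z\le b}\frac{z}{D_a(z)}.\tag{3}$$

> **Algorithm 2: RT-PIM**
>
> 1. Let $\rho=\rho(a,b)$, and let $z$ attain the maximum in (3).
> 2. Draw $X$ with density $\rho/(U-x)$ on $[a,z)$ and an atom of mass $(U-\rho z)/(U-z)$ at $z$.
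> 3. Play level $X$ as long as it is safe. From the first slot in which it would be unsafe, play level $U$.

Let $\rho_\infty(\theta)$ be the unique root $\rho>1$ of

$$(1-1/\rho)\exp(1/\rho)=1-1/\theta.\tag{4}$$

For example, $\rho_\infty(2)\approx1.30$ and $\rho_\infty(10)\approx2.55$.

**Theorem 2.** *On every instance, RT-PIM is well defined and has CR at most $\rho(a,b)\le\rho_\infty(\theta)$. Moreover, $\rho_\infty(\theta)=(1+o(1))\sqrt{\theta/2}$ as $\theta\to\infty$.*

RT-PIM needs the two offline values $a$ and $b$ beforehand. It solves no optimization problem during operation.

### B. A Matching Lower Bound for Uniform Instances

**Definition 2.** *An instance is uniform if $\underline e_t=L$ and $\overline e_t=U$ for all $t$ and, with $A=\max\{\alpha,L\}$,*

$$0<A<U,\qquad\bar\delta_c\ge U-A,\qquad0<C\le T(U-A).$$

*A large-storage limit is a sequence of uniform instances in which $C\to\infty$ and $T/C\to\infty$ while all other parameters stay fixed. We write $\theta_0=U/A$.*

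The condition $C\le T(U-A)$ only excludes instances in which the constant level $A$ is always safe. A large-storage limit models slots that are short compared with the time needed to fill the battery, and a horizon that is long compared with that time.

**Theorem 3.** *Every uniform instance, with any efficiencies and any discharge limit, satisfies*

$$\pi_R\ \ge\ \frac{\rho(A,\,U-C/T)}{1+(U-A)^2/(AC)}.\tag{5}$$

*If $\alpha\ge L$, the numerator equals the guarantee $\rho(a,b)$ of RT-PIM. In every large-storage limit, whether or not $\alpha\ge L$, we have $\theta\to\theta_0$, and both $\pi_R$ and the CR of RT-PIM converge to $\rho_\infty(\theta_0)$.*

For $\alpha\ge L$, the theorem also covers a fixed physical horizon. Splitting each slot into $k$ equal parts leaves the numerator of (5) unchanged and makes the denominator $1+O(1/k)$.

## VI. Comparison with the Optimal Deterministic CR

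### A. Strict Improvement for Every Lossy Battery

**Theorem 4.** *In every large-storage limit with $\eta<1$ and $\bar\delta_d>0$,*

$$\liminf\pi^*>\rho_\infty(\theta_0).$$

*Hence RT-PIM has a strictly smaller CR than every deterministic algorithm once $C$ and $T/C$ are large enough.*

The hard profile holds the generation at a moderate value between two surges. A competitive deterministic algorithm cannot afford to discharge during this plateau. The high thresholds of RT-PIM do discharge, and each discharged unit frees $\kappa>1$ units of room for the second surge.

### B. The Growth of the Deterministic Optimum

Let $\boldsymbol e^t=(e_1,\dots,e_t,\underline e_{t+1},\dots,\underline e_T)$. The algorithm pCR-PIM$(\pi)$ of [1] plays the level $\pi v(\boldsymbol e^t)$ in slot $t$.

**Theorem 5.** *(i) On every instance, pCR-PIM$(\pi)$ is feasible for $\pi=1+\sqrt{\theta/(1+\sqrt\eta)}$, and $\pi^*$ is at most this value.*

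*(ii) In every large-storage limit with $\bar\delta_d\ge U-A$,*

$$\liminf\pi^*\ge(1-o(1))\sqrt{\theta_0/(1+\sqrt\eta)},$$

*where $o(1)$ refers to $\theta_0\to\infty$ with $\eta$ fixed.*

In the setting of part (ii), Theorems 2, 3, and 5 show that the gain $\pi^*/\pi_R$ tends to $\sqrt{2/(1+\sqrt\eta)}$ as $\theta_0\to\infty$. This factor is about $1.04$ for $\eta_c=\eta_d=0.85$, and it approaches $\sqrt2$ as $\eta\to0$.

### C. The Gain on General Instances

**Proposition 1.** *(i) Every instance satisfies $\pi^*\le\pi_R/\eta$. If $\eta=1$ or $\bar\delta_d=0$, then $\pi^*=\pi_R$.*

*(ii) For each $\eta<1$, the supremum of $\pi^*/\pi_R$ over instances with time-varying intervals is at least $2/(1+\sqrt\eta)$.*

*(iii) There is an instance with time-varying intervals, $T=20$, and $\eta_c=\eta_d=0.85$ for which $\pi^*\ge12$ and $\pi_R<11.26$.*

Part (i) shows that neither $\eta<1$ nor $\bar\delta_d>0$ can be dropped from Theorem 4. Part (iii) shows that a gap already occurs on a short horizon.

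## VII. Conclusion

The optimal deterministic CR of PIM need not be optimal among all online algorithms. We approach the randomized optimum within any $\epsilon$ on every instance, in time polynomial in $T$ for fixed $\epsilon$ and spread. In the large-storage limit of uniform instances, one random threshold is optimal, and it beats deterministic control exactly when the battery is lossy and can discharge.

We do not obtain an exactly optimal randomized algorithm for general finite instances, nor a practical dependence on $\epsilon$. The largest possible gain also remains undetermined between $2/(1+\sqrt\eta)$ and $1/\eta$.

## Appendix

An online algorithm cannot distinguish $\boldsymbol e$ from $\boldsymbol e^t$ during the first $t$ slots. Hence, if its CR is at most $\pi$, then on every $\boldsymbol e\in\mathcal E$,

$$\mathbb E\big[\max_{\tau\le t}f_\tau\big]\le\pi\,v(\boldsymbol e^t)\qquad(t\in[T]).\tag{6}$$

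### A. Proof of Lemma 1

If $e_t\ge p_t$, playing $p_t$ charges $e_t-p_t\le\min\{e_t,\bar\delta_c\}$. Otherwise, it lowers the SoC by $\min\{\kappa(p_t-e_t),\kappa\bar\delta_d,s_{t-1}\}$. In both cases the SoC follows (1) and $f_t\le p_t$, which proves (i).

In a feasible schedule, $f_t\ge0$ and $e_t-f_t\le\bar\delta_c$. Since $\delta^c_t\delta^d_t=0$, the SoC changes by exactly $g(e_t-f_t)$. This proves (ii).

Part (iii) follows by induction because $g$ is nondecreasing. Part (iv) holds because $g(x)\le0$ for $x\le0$. ∎

### B. Proof of Lemma 2

There are finitely many controllers. We may therefore represent the distribution by a uniform *seed* in $[0,1)$, with each controller selected on a half-open interval. Every seed has level $0$ before slot 1. Put $q=K^3$ and $m=(q+K)^K$.

*Construction.* As the rounded profile is revealed, we grow a rooted tree of *batches*. Each batch has a level in $G$. A batch of depth $i$ has a *quota* $q^{-i}$, which bounds the total measure of seeds it ever admits. It receives $(q+K)^{K-i}$ team members when it is created. The root has level $0$ and initially holds all seeds and all $m$ members. Each seed always resides in a batch whose level is the seed's current level.

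In slot $t$, consider each existing batch $B$ and each level $x$ above that of $B$. The seeds that were in $B$ at the start of the slot and now rise to $x$ move to children of $B$ with level $x$. Taking these seeds from left to right, we fill the latest such child up to its quota. Whenever seeds remain and no such child has unused quota, we create a new child, which takes its members from $B$.

This procedure is deterministic and online. Levels strictly increase along the tree, so all depths are at most $K$.

*Supply of members.* Suppose that a batch $B$ of depth $i<K$ currently holds seeds of measure $w$. The seeds that have left $B$ have measure at most $q^{-i}-w$. For each of at most $K$ levels, all children of that level except the latest have used their whole quota. Hence $B$ has at most

$$(q^{-i}-w)q^{i+1}+K=q+K-wq^{i+1}$$

children. It follows that $B$ never runs out of members, and that it retains at least

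$$wq^{i+1}(q+K)^{K-i-1}\ge wq^K\tag{7}$$

of them. A batch of depth $K$ has one member and $w\le q^{-K}$, so it also retains at least $wq^K$ members.

*Safety.* The *nominal level* of a member in slot $t$ is the level of its batch after the moves of that slot. The member outputs its nominal levels while they are safe, and it outputs $U$ from the first slot in which they would be unsafe. By Lemma 1(iv), every member is a controller.

Suppose that a seed and a member both end in the same batch. They have followed the same path from the root. The member entered each batch on this path when that batch was created, and the seed entered it no earlier. The nominal level of the member is therefore at least the level of the seed in every slot. By Lemma 1(iii), the nominal sequence is safe, so the member ends at the level of its batch.

*Cost.* Let $P$ be the final level of a random seed. By (7) and the preceding paragraph, at least $q^K\Pr[P=x]$ members end at level $x$, for every $x\in G$. No level exceeds $U$, so the final levels sum to at most $q^K\mathbb E[P]+(m-q^K)U$. Bernoulli's inequality gives $1-q^K/m\le K^2/q=1/K$. The average final level is thus at most $\mathbb E[P]+\Delta$. ∎

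### C. Proof of Theorem 1

Put $\xi=\Delta/a=\theta/K$. If $\boldsymbol e$ rounds to $\hat{\boldsymbol e}$, then

$$a\le v(\boldsymbol e)\le\hat v(\hat{\boldsymbol e})\le v(\boldsymbol e)+2\Delta.\tag{8}$$

The middle inequality follows from Lemma 1(iii). For the last one, the constant level $\min\{U,\Delta\lceil v(\boldsymbol e)/\Delta\rceil+\Delta\}$ is safe for $\hat{\boldsymbol e}$ by Lemma 1(iii) or (iv).

Teams are exactly the strategies of the minimizing player in the game (2). By backward induction, $V_m$ is the least worst-case ratio of average final level to $\hat v$ over all teams of size $m$, and Algorithm 1 simulates a team that attains it. The team that always outputs $U$ shows that $V_m\le\theta$.

*Guarantee of the algorithm.* The selected sequence is safe for $\hat{\boldsymbol e}$, and hence for $\boldsymbol e$. The real peak is at most its final level. By (8),

$$\mathrm{CR}\le V_m(1+2\xi)\le V_m+2\xi\theta.\tag{9}$$

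*Comparison with an arbitrary algorithm.* For each slot and each possible value of $\hat e_t$, fix a representative in $[\underline e_t,\overline e_t]$ that rounds to it. Given a deterministic algorithm and a rounded profile, feed the profile $\boldsymbol e$ of representatives to the algorithm and output

$$p_t=\min\Big\{U,\ \Delta\big\lceil\max_{\tau\le t}f_\tau/\Delta\big\rceil+\Delta\Big\}.$$

This sequence is nondecreasing. Before it reaches $U$, it satisfies $\hat e_t-p_t\le e_t-f_t$. By Lemma 1(ii)–(iv), it is safe for $\hat{\boldsymbol e}$, so we have defined a controller.

In this way, a randomized algorithm with CR $\pi$ yields a distribution over controllers. Its expected final level is at most $\pi v(\boldsymbol e)+2\Delta\le\pi\hat v(\hat{\boldsymbol e})+2\Delta$. For $m=(K^3+K)^K$, Lemma 2 and (8) give $V_m\le\pi+3\xi$. Taking the infimum over algorithms and using (9), we obtain

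$$\pi_R\le\mathrm{CR}\le V_m+2\xi\theta\le\pi_R+3\xi+2\xi\theta\le\pi_R+\epsilon.$$

This proves (i). A deterministic algorithm yields a single controller, so $V_1\le\pi^*+2\xi$, and (ii) follows in the same way.

*Running time.* Every simulated SoC is the sum of its increments since it was last zero. Each increment is $j\Delta$, $-\kappa j\Delta$, or $-\kappa\bar\delta_d$, with $0\le j\le K$. An SoC therefore takes at most $(KT+1)^3$ values. There are $(KT+1)^{O(m+K)}$ positions, each with at most $(K+1)^{m+1}$ successors. Generating them and evaluating (2) takes the stated number of operations. ∎

### D. Proof of Theorem 2

If $b=a$, then $\rho=1$ and $X=a$, and this level is always safe.

Suppose that $b>a$. We have $D_a(a)=a$ and $D_a'(x)=\ell(x):=\ln\frac{U-a}{U-x}\ge0$, so $D_a\ge a$. Also, $D_a(x)<x$ exactly when $a<x<U$. Hence $\rho>1$ and $a<z<U$.

The function $x-\rho D_a(x)$ attains its maximum over $[a,b]$ at $z$. Thus $1-\rho\ell(z)\ge0$, with equality if $z<b$. From $(U-z)\ell(z)=z-z/\rho$, we get

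$$1-\rho\ell(z)=\frac{U-\rho z}{U-z}.\tag{10}$$

The density in Algorithm 2 has total mass $\rho\ell(z)$, so the law of $X$ is a probability distribution. Moreover, $\rho z=U$ whenever $z<b$.

RT-PIM is feasible by Lemma 1(i) and (iv). Let $v=v(\boldsymbol e)\in[a,b]$. If $X\ge v$, the level $X$ is safe throughout and the peak is at most $X$. In all cases the peak is at most $U$. For $v\le z$, the expected peak is therefore at most

$$U-\mathbb E\big[(U-X)\mathbf 1_{X\ge v}\big]=U-\rho(z-v)-(U-\rho z)=\rho v.$$

For $v>z$, we have $z<b$, and so $U=\rho z<\rho v$.

Finally, $\rho(a,b)\le\rho(a,U)$. For $b=U$, the relations $\rho z=U$ and $\rho\ell(z)=1$ give (4). Its root is unique and continuous in $\theta$, because $(1-x)\exp(x)$ decreases strictly from $1$ to $0$ on $[0,1]$. The expansion $(1-x)\exp(x)=1-x^2/2+O(x^3)$ gives the asymptotic formula. ∎

### E. Proof of Theorem 3

Run an algorithm with CR $\pi$ on $\boldsymbol e=(U,\dots,U)$. For real $t>0$, let $u(t)=\max\{A,U-C/t\}$. For $t\in[T]$, the constant level $u(t)$ is safe for $\boldsymbol e^t$. Indeed, it charges at most $U-A\le\bar\delta_c$ per slot and at most $C$ in total, and it is at least $L$. Hence $v(\boldsymbol e^t)\le u(t)$.

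Let $P_t=\min\{U,\max_{\tau\le t}f_\tau\}$. By Lemma 1(ii)–(iv), this sequence is safe for $\boldsymbol e$. Since $P_t\le U$, recursion (1) gives $\sum_{t\le n}(U-P_t)\le C$ for every outcome. Taking expectations and using (6), we obtain

$$nU-C\le\pi\sum_{t=1}^nu(t)\qquad(n=0,\dots,T).$$

We interpolate linearly in $n$. Since $u$ is nondecreasing with values in $[A,U]$, every real $\nu\in[0,T]$ satisfies

$$\nu U-C\le\pi\int_0^\nu u(\lceil t\rceil)\,dt\le\pi\Big(\int_0^\nu u(t)\,dt+U-A\Big).$$

For $z\in[A,U-C/T]$, take $\nu=C/(U-z)\le T$. Then $\nu U-C=\nu z$. Splitting the integral at $C/(U-A)$ gives

$$\int_0^\nu u(t)\,dt=\nu U-C-C\ln\frac{U-A}{U-z}=\nu D_A(z).$$

Therefore $\pi\ge z/\big(D_A(z)+(U-A)/\nu\big)$. Now $1/\nu\le(U-A)/C$ and $D_A(z)\ge A$, so maximizing over $z$ proves (5).

If $\alpha\ge L$, then $a=A$ and $b=\max\{\alpha,U-\bar\delta_c,U-C/T\}=U-C/T$.

In general, $A-C/T\le a\le A$, because a level $x<L$ is safe for $\underline{\boldsymbol e}$ only if $T(L-x)\le C$. In a large-storage limit we thus have $\theta\to\theta_0$. The upper bound $\rho_\infty(\theta)$ of Theorem 2 and the lower bound (5) then both tend to $\rho(A,U)=\rho_\infty(\theta_0)$. ∎

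### F. Proof of Theorem 4

The following lemma is also used for Theorem 5.

**Lemma 3.** *Consider a large-storage limit. Fix $\pi>1$ and $y$ such that, with $z=U/\pi$, we have $\pi A\le y<z$ and $z-y\le\bar\delta_d$. Let $\lambda=\kappa(z-y)/(U-z)$, and let $\mu$ have density $\pi/(U-x)$ on $[A,z]$. If*

$$\Gamma:=(1+\lambda)\Big(\int(x-A)\,d\mu-(\pi-1)A\Big)+(\kappa-1)\int[x-y]^+\,d\mu>0,$$

*then $\liminf\pi^*\ge\pi$.*

*Proof.* Let $N$ be the largest integer such that, with $n=\lceil\lambda N\rceil$,

$$R:=C-n(U-A)-N(y-A)\ge0.$$

Then $N\to\infty$ and $R=O(1)$. The profile starts with $n$ slots of value $U$, followed by $N$ slots of value $y$. Every constant level $x\in[A,z]$ is safe during these two phases, because level $A$ is.

For such a level, $g(y-x)=y-x-(\kappa-1)[x-y]^+$. The truncation at zero in (1) has no effect, because $n(U-x)\ge\lambda N(U-z)=\kappa N(z-y)$. The room left after the two phases is therefore

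$$\sigma(x)=R+(n+N)(x-A)+N(\kappa-1)[x-y]^+.$$

Level $x$ stays safe for $k(x)=\lfloor\sigma(x)/(U-x)\rfloor$ further slots of value $U$, and $k$ is nondecreasing. Append $k(z)$ such slots as a third phase, and give all remaining slots the value $L$. The three phases take $O(C)$ slots, so they eventually fit in the horizon.

In the first two phases, $v(\boldsymbol e^t)\le A$. In the $j$-th slot of the third phase, $v(\boldsymbol e^t)\le u_j:=\min\{x\in[A,z]:k(x)\ge j\}$. Moreover,

$$\sum_{j=1}^{k(z)}(U-\pi u_j)=\pi\sum_{j=1}^{k(z)}(z-u_j)=\pi\int_A^zk(x)\,dx\ge\int\sigma\,d\mu-U.$$

Suppose that a deterministic algorithm has CR at most $\pi$. By (6), it injects at most $\pi A\le y$ in each slot of the first two phases, and at most $\pi u_j\le U$ in the $j$-th slot of the third. It thus never discharges during the three phases, and it stores at least

$$n(U-\pi A)+N(y-\pi A)+\int\sigma\,d\mu-U=C-R-(n+N)(\pi-1)A+\int\sigma\,d\mu-U.$$

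The right-hand side is $C+N\Gamma+O(1)$, which eventually exceeds $C$. This is a contradiction. ∎

To prove Theorem 4, first take $\pi=\rho_\infty(\theta_0)$. By Appendix D, $z>A$ and $\mu$ is a probability measure. Its mean is

$$U-\int(U-x)\,d\mu=U-\pi(z-A)=\pi A.$$

Hence $\pi A<z$, and the first term of $\Gamma$ vanishes. Choose $y$ with $\max\{\pi A,z-\bar\delta_d\}<y<z$. Since $\kappa>1$, we have $\Gamma>0$.

By continuity, these strict inequalities persist when $\pi$ is increased slightly with $y$ fixed. Lemma 3 then gives $\liminf\pi^*>\rho_\infty(\theta_0)$. The claim about RT-PIM follows from Theorem 3. ∎

### G. Proof of Theorem 5

*Part (i).* Let $\pi=1+\sqrt{\theta/(1+\sqrt\eta)}$, $z=U/\pi$, and $u_t=v(\boldsymbol e^t)$. Then $a=u_0\le u_1\le\dots\le u_T=v(\boldsymbol e)$, so it suffices to show that the levels $\pi u_t$ are safe. The charge limit holds because $e_t-\pi u_t\le e_t-u_t\le\bar\delta_c$.

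If $z\le a$, all levels are at least $U$ and we are done. Otherwise, let $\mu$ have density $\pi/(U-x)$ on $[a,z]$. Put $h(x)=\min\{x,\kappa x\}$, so that $g=\max\{h,-\kappa\bar\delta_d\}$.

*Step 1: $J(u):=\int_u^zh(\pi u-x)\,d\mu\ge0$ for $u\in[a,z]$.* This is clear if $\pi u\ge z$. Otherwise, split the integral at $\pi u$. The density is at least $\pi/U$ and at most $\frac{\pi}{U-z}\le\frac\pi U\big(\frac\pi{\pi-1}\big)^2$. Hence

$$J(u)\ge\frac\pi{2U}\Big((\pi-1)^2u^2-\frac{\kappa\,(U-\pi^2u)^2}{(\pi-1)^2}\Big).$$

Since $U>\pi^2u$, the right-hand side is nonnegative when $U\le\big(\pi^2+\sqrt\eta\,(\pi-1)^2\big)u$. This holds because $U=(1+\sqrt\eta)(\pi-1)^2a$.

*Step 2: the total mass $M$ of $\mu$ is at most one.* We have $\int(U-x)\,d\mu=U-\pi a>0$, and $h(x)\le x$. Therefore

$$M(U-\pi a)=\int(U-x)\,d\mu-\int(\pi a-x)\,d\mu\le U-\pi a-J(a)\le U-\pi a.$$

*Step 3: for all $u\ge a$ and $e\le U$,*

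$$g(e-\pi u)\le\int_{x\ge u}g(e-x)\,d\mu.\tag{11}$$

If $u\ge z$, the left-hand side is nonpositive and the right-hand side is zero. Let $u<z$. By Step 2, the right-hand side is at least $-\kappa\bar\delta_d$. It thus suffices to show that

$$\varphi(e):=\int_u^zh(e-x)\,d\mu-h(e-\pi u)\ge0.$$

We have $\varphi(U)=0$ and $\varphi(\pi u)=J(u)\ge0$. On $[\pi u,U]$, the function $\varphi$ is concave. On $(-\infty,\pi u]$, its slope is at most $\kappa M-\kappa\le0$. This proves (11).

*Step 4: the battery never overflows.* Let $s_t$ be given by (1) for the levels $\pi u_t$, and let $s_t(x)$ be given by (1) for the constant level $x$. For $x\ge u_t$, this constant level is safe through slot $t$. Hence

$$\Psi_t:=\int_{x\ge u_t}\big(C-s_t(x)\big)\,d\mu$$

has a nonnegative integrand and lies in $[0,C]$. Using $u_t\ge u_{t-1}$, the bound $s_t(x)\ge s_{t-1}(x)+g(e_t-x)$, and (11), we get $\Psi_t\le\Psi_{t-1}-g(e_t-\pi u_t)$. Starting from $C-s_0\ge\Psi_0$, induction gives

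$$C-s_t=\min\{C,\ C-s_{t-1}-g(e_t-\pi u_t)\}\ge\Psi_t\ge0.$$

*Part (ii).* Fix $0<w<1/(1+\sqrt\eta)$. In Lemma 3, take $\pi=\sqrt{w\theta_0}$ and $y=\pi A=wz$. For large $\theta_0$ we have $\pi>1$, $y<z$, and $z-y\le U-A\le\bar\delta_d$.

As $\theta_0\to\infty$, we have $A/z\to0$ and $\lambda\le\kappa/(\pi-1)\to0$, and the density of $\mu$ is $(1+o(1))/z$ uniformly. Therefore

$$\frac\Gamma z\to\frac12-w+\frac{(\kappa-1)(1-w)^2}2=\frac{\kappa(1-w)^2-w^2}2>0.$$

Hence $\liminf\pi^*\ge\sqrt{w\theta_0}$ for all large $\theta_0$. Letting $w$ approach $1/(1+\sqrt\eta)$ completes the proof. ∎

### H. Proof of Proposition 1

*Part (i).* We adapt the averaging argument of [5] by averaging the SoC. Given a randomized algorithm, let $Z_t=\mathbb E[\delta_t^c-\kappa\delta_t^d]$, which depends only on $e_1,\dots,e_t$. Charge $Z_t$ if $Z_t\ge0$, and discharge $-Z_t/\kappa$ otherwise.

These amounts are at most $\mathbb E[\delta^c_t]$ and $\mathbb E[\delta^d_t]$, respectively, and the resulting SoC is $\mathbb E[s_t]\in[0,C]$. This deterministic algorithm is therefore feasible. Its injection is at most

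$$e_t-Z_t=\mathbb E\big[(e_t-\delta_t^c)+\kappa\delta_t^d\big]\le\kappa\,\mathbb E[f_t]\le\kappa\,\mathbb E\big[\max_\tau f_\tau\big].$$

Thus $\pi^*\le\kappa\pi_R$. If $\bar\delta_d=0$, the same bound holds with $1$ in place of $\kappa$.

*Parts (ii) and (iii).* Let $1<y<z$, $T=N+2$, and $\alpha=0$, and take rate limits that never bind. Put

$$C=(N+1)(z-1)+(\kappa-1)N(z-y).$$

The values $e_1=z+\kappa N(z-y)$ and $e_2=\dots=e_{N+1}=y$ are known in advance, and $e_T\in[0,z+C]$. After slot $N+1$, a constant level $x\in[1,z]$ leaves the room

$$\sigma(x)=(N+1)(x-1)+(\kappa-1)N[x-y]^+.$$

This function is convex, with $\sigma(1)=0$ and $\sigma(z)=C$. Levels below $1$ are unsafe. Thus $v(\boldsymbol e)$ is the solution $x\in[1,z]$ of $x+\sigma(x)=\max\{1,e_T\}$.

Consider the following randomized algorithm. With probability $\beta$, it plays level $z$ throughout. Otherwise, it plays level $1$ and leaves the battery idle in slot $T$. Its expected peak is at most $\beta z+(1-\beta)(x+\sigma(x))$, where $x=v(\boldsymbol e)$.

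By convexity, the ratio of this bound to $x$ is largest at $x=1$ or $x=z$, where it equals $1+\beta(z-1)$ and $1+(1-\beta)C/z$, respectively. Equalizing the two gives

$$\pi_R\le1+\Big(\frac1{z-1}+\frac zC\Big)^{-1}.\tag{12}$$

Now suppose that a deterministic algorithm has CR $\pi<y$. By (6), it injects at most $\pi$ in each of the first $N+1$ slots, so it leaves room at most $(N+1)(\pi-1)$. The input $e_T=z+C$ then forces $z+C-(N+1)(\pi-1)\le\pi z$. Hence

$$\pi^*\ge\min\Big\{y,\ 1+\frac C{z+N+1}\Big\}.\tag{13}$$

For (ii), take $z=\sqrt\kappa\,N$ and $y=\kappa N/(1+\sqrt\kappa)$, and let $N\to\infty$. Then $C\sim\kappa N^2$. The bound (12) is asymptotic to $\sqrt\kappa\,N/2$, and the bound (13) is asymptotic to $\kappa N/(1+\sqrt\kappa)$. The second divided by the first tends to $2/(1+\sqrt\eta)$.

For (iii), take $N=18$, $z=21$, $y=12$, and $\kappa=1/0.85^2$. Then $442.2<C<442.3$, so (13) gives $\pi^*\ge12$ and (12) gives $\pi_R<11.26$. ∎
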